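\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\mathbb{E}_{\rm b}}
\newcommand{\pb}{p_{\rm b}}
\newcommand{\pe}{p_{\rm e}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vh}{\mathbf{h}}

\title{A sharp speed limit for linear population codes\\ built from neural samples under Gaussian image noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cortical activity has been interpreted both as a sequence of posterior samples and as a linear probabilistic population code (PPC), in which firing rates are linear in log probabilities. Shivkumar et al.\ (2018) argued that one system can be both. They asked which generative models make the implied PPC invariant to nuisance variables such as contrast. Here we prove a limit that holds for every fixed generative model with additive Gaussian image noise, and for any number of neurons that respond to the samples through arbitrary nonlinearities. Consider two stimuli shown in Gaussian pixel noise. Unless their ideal log odds are a polynomial of degree at most two in the image, every linear readout of $t$ samples has mean squared error at least $\exp[-(\kappa+o(1))\sqrt{\log t}\,]$. The constant $\kappa$ is explicit and depends only on the noise levels and on the complex zeros and poles of the likelihood ratio. For bounded stimuli, every heavy-tailed model attains the bound with suitable nonlinearities. This includes complete sparse coding models and Gaussian scale mixtures with unbounded scale. In the same setting a nonlinear readout has error at most $t^{-1+o(1)}$. Every nonconstant distribution of nonnegative contrasts puts two linearly independent patterns in the slow case. With finitely many binary latents the error does not tend to zero at all, which corrects the original claim.
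\end{abstract}

\section{Introduction}

An animal that judges the orientation of an edge does not know the contrast of that edge. Its belief about one variable must average over the others, and downstream neurons must be able to read that belief in limited time. Two families of theories describe how neurons could carry such beliefs \cite{Fiser,Pouget}.

In the first family, firing rates $\vr$ are parameters of the belief. They form a linear Probabilistic Population Code (PPC, \cite{Ma}) for a stimulus $s$ if
\begin{equation}\label{eq:ppc}
p(s|\vr)\;\propto\; g(s)\exp[\vh(s)^\top\vr].
\end{equation}
Evidence can then be combined by adding rates. The appeal of this scheme depends on invariance: a single kernel $\vh$ has to serve for all values of the nuisance variables.

In the second family, responses are samples from the posterior of an internal generative model \cite{Hoyer}. The standard models for area V1 are sparse coding \cite{Olshausen} and the Gaussian scale mixture (GSM, \cite{Schwartz,Orban}). Firing rates are then Monte Carlo averages, whose variance falls as $1/t$ with the number of samples.

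Shivkumar, Lange, Chattoraj and Haefner \cite{Shivkumar} connected the two families. They argued that samples from a linear Gaussian image model form a linear PPC as $t\to\infty$, for any prior (see also \cite{Lange,Haefner}). Their code was not invariant to contrast. Simulations had suggested that the GSM is approximately invariant \cite{Orban}, so they asked how precise and general that finding is, and how invariance depends on the generative model. It is known that marginalization in a PPC calls for nonlinear operations \cite{Beck}, and that a firing-rate nonlinearity can improve linear decoding under nuisance variation \cite{Gaspar}. We know of no earlier result that limits what the best model and the best nonlinearities can achieve.

We determine this limit for additive Gaussian image noise. Let the pixel noise in the experiment have variance one, and let the noise assumed by the brain have variance $\sigma^2$. Let $\tau$ be the distance from the real images to the complex zeros and poles of the likelihood ratio of two stimuli. This distance is finite unless the log odds are a polynomial of degree at most two. When it is finite, the least mean squared error of a linear readout of the log odds satisfies
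\begin{equation}\label{eq:law}
\Err_t\;\ge\;\exp\left[-(2\tau+o(1))\sqrt{\frac{\log t}{\log(1+\sigma^2)}}\,\right]
\end{equation}
in every fixed generative model. Equality holds for every heavy-tailed model if the stimuli are bounded. In that case a PPC needs $\exp[\Theta(\log^2(1/\varepsilon))]$ samples to reach error $\varepsilon$, while $\varepsilon^{-1-o(1)}$ samples suffice for a nonlinear readout.

The argument has classical relatives. Functions of a normal mean that have unbiased estimators are entire \cite{Stefanski}, and removing bias where no unbiased estimator exists makes the variance diverge \cite{Doss}. Hille \cite{Hille} related analyticity in a strip to the decay of Hermite coefficients. Rates of the form $\exp(-c\sqrt{\log t})$ are known as minimax rates in Gaussian deconvolution \cite{Butucea}, and our upper bound is a deconvolution argument of this kind. The use of complex zeros of a partition function goes back to Yang and Lee \cite{YangLee}. Our main new step is the lower bound. It concerns one fixed target, every large $t$ and an arbitrary prior, under which posterior means are ratios of entire functions and have singularities of their own.

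We first define the class of models. We then derive equation (\ref{eq:law}) and the matching construction, collect them in Theorem \ref{thm:main}, and evaluate $\tau$ for contrast and phase. Finally, we treat binary latents and identify the step of \cite{Shivkumar} that needs correction.

\section{A general sampling-based model}\label{sec:model}

Write $\gamma_v$ for the density of the centered normal distribution on $\R^d$ with covariance $v$ times the identity. The brain explains an image $I\in\R^d$ by a latent variable $x$ through
\begin{equation}\label{eq:model}
p(I|x)=\gamma_{\sigma^2}(I-G(x)),\qquad \pb(I)=\Eb\,\gamma_{\sigma^2}(I-G(x)).
\end{equation}
Here $\sigma>0$, and $\Eb$ is the expectation under the brain's prior over $x$. The latent space, the prior and the measurable map $G$ are arbitrary. The model of \cite{Shivkumar} has $G(x)=Ax$. Hierarchical models and deep generators are included, as are models in which contrast or the stimulus itself is a latent.

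Given $I$, the brain draws independent posterior samples $X=(x^{(1)},\ldots,x^{(t)})$. Each neuron responds to the current sample through some function, so the firing rates are $\vr=t^{-1}\sum_i\Phi(x^{(i)})$. Spiking noise that is independent across samples can be made part of $x$. Any affine function of $\vr$ has the form
\[
\bar\phi=\frac1t\sum_{i=1}^t\phi(x^{(i)})
\]
for a real function $\phi$. We will optimize over all measurable $\phi$, separately for each $t$. This optimizes the number of neurons, their nonlinearities and the kernel $\vh$ together. When it exists, the mean readout for the image $I=u$ is
\begin{equation}\label{eq:F}
m(u)=\frac{F(u)}{\pb(u)},\qquad F(u)=\Eb\big[\phi(x)\,\gamma_{\sigma^2}(u-G(x))\big].
\end{equation}

We call the model \emph{heavy-tailed} if, for every $\delta>0$, the law of $G(x)$ dominates a positive multiple of the measure $e^{-\delta|u|^2}\rd u$. If $A$ has rank $d$, this holds for $G(x)=Ax$ with independent Laplace or Student latents, and for spike-and-slab priors with such slabs. It also holds for the GSM, where $G$ is the product of an unbounded scalar and an independent Gaussian vector of full rank. Only our upper bounds use this assumption.

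\section{Neural samples approach a PPC at a rate set by complex zeros}

The experimenter chooses $s\in\{0,1\}$ with equal probabilities, draws a nuisance variable $\eta$ independently of $s$, and presents a template $T=T(s,\eta)$ in white Gaussian noise. We choose units in which this noise has variance one. The image densities and the ideal log odds are
\begin{equation}\label{eq:exp}
p_s(u)=\E_\eta\,\gamma_1(u-T(s,\eta)),\qquad \pe=\tfrac12(p_0+p_1),\qquad f=\log(p_1/p_0).
\end{equation}
We call the experiment \emph{bounded} if $|T|\le K$ for some $K$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, the experiment and any fixed auxiliary parameters, but never on $t$, $\phi$ or a polynomial degree.

A decoder of the form (\ref{eq:ppc}) is a distribution $q_\phi$ over $s$ whose log odds are $\bar\phi$. We measure the best such decoder in three ways:
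\begin{align*}
\Err_t&=\inf_\phi\,\E\,(\bar\phi-f(I))^2,\\
\Delta_t&=\inf_\phi\,\E\,\KL\big(p(s|I)\,\|\,q_\phi\big),\\
\Delta^*_t&=\inf_\phi\,\E\,\KL\big(p(s|X)\,\|\,q_\phi\big).
\end{align*}
The expectations are over $I\sim\pe$ and the samples. The first quantity is the error in the log odds. The second is the information lost relative to an ideal observer of the image. In particular, any rates that form an exact linear PPC carry at least $\Delta_t$ less information about $s$ than the image does. The third is the distance from a linear PPC to the posterior given all the samples, which is the posterior studied in \cite{Shivkumar}. Since $s\to I\to X$ is a Markov chain,
\begin{equation}\label{eq:chain}
\Delta_t=\Delta_t^*+J_t,\qquad J_t=\E\,\KL\big(p(s|I)\,\|\,p(s|X)\big),
\end{equation}
and $J_t$ is the least loss of any decoder of $X$.

These quantities also limit invariance. An invariant PPC has to match $p(s|X,\eta)$ for all $\eta$ with one decoder. By convexity, $\E\,\KL(p(s|X,\eta)\|q_\phi)\ge\Delta_t^*$.

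\subsection*{The log odds at complex images}

The densities $p_0,p_1,\pb$ are bounded on $\R^d$. Restricting $T$ to a ball of positive probability gives
\begin{equation}\label{eq:floor}
p_s\ge c\,\gamma_v\quad\text{for each }v<1,\qquad\text{and hence}\qquad |f(u)|\le C(1+|u|^2).
\end{equation}
In a bounded experiment we also have $\pe\le C\gamma_v$ for each $v>1$.

All three densities extend to entire functions of $z=u+iy\in\C^d$, bounded on each tube $\{|y|\le Y\}$. Define
\[
\tau=\sup\{Y\ge0:\ f\text{ extends holomorphically to }\{|y|<Y\}\}.
\]
Tubes are convex, so a holomorphic function without zeros on a tube has a logarithm. Therefore $\tau$ is also the infimum of $|y|$ over the zeros and poles of the meromorphic function $p_1/p_0$.

\begin{lemma}\label{lem:f}
\begin{enumerate}
\item[(i)] $\tau=\infty$ if and only if $f$ is a polynomial of degree at most two.
\item[(ii)] In a bounded experiment, $f$ is Lipschitz on $\R^d$ and $\tau>0$. For each $Y<\tau$ we have $|f(u+iy)|\le C(1+|u|)$ whenever $|y|\le Y$.
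\item[(iii)] If $\tau<Y$, the tube $\{|y|<Y\}$ contains a circle $\Gamma$, lying in a complex line parallel to a coordinate axis, on which $p_0p_1\pb\ne0$ and $p_1/p_0$ has nonzero winding number.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L_s(z)=p_s(z)/\gamma_1(z)=\E_\eta\exp(z\cdot T-|T|^2/2)$. We use the following consequence of the mean value inequality. If a subharmonic function vanishes at the center of a ball and is at most $M$ on the ball, then its mean absolute value on the ball is at most $2M$.

(i) We have $\log|L_s(z)/L_s(0)|\le |z|^2/2+C$. If $f$ is entire, the harmonic function $\operatorname{Re}f=\log|L_1|-\log|L_0|$ therefore has mean absolute value $O(R^2)$ on the ball of radius $R$. By the interior derivative estimates it is a polynomial of degree at most two, and so is $f$. The converse is immediate.

(ii) On $\R^d$ we have $|\nabla\log L_s|\le K$. Also $\operatorname{Re}L_s>0$ when $K|y|<\pi/2$, so $\tau>0$. For real $u$, the subharmonic function $\zeta\mapsto\log|L_s(u+\zeta)/L_s(u)|$ vanishes at $0$ and is at most $K|\zeta|$. Fix $Y<Y_1<\tau$. The harmonic function $\operatorname{Re}f(u+\zeta)-f(u)$ then has bounded mean absolute value on $|\zeta|<Y_1$, uniformly in $u$. Its gradient is thus uniformly bounded on $|\zeta|\le Y$. The Cauchy--Riemann equations give $|f(u+iy)-f(u)|\le C$.

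(iii) In the tube, the hypersurface $\{p_0p_1\pb=0\}$ has a component along which $p_0$ and $p_1$ vanish to different orders. Choose a point of that component where the whole hypersurface is smooth. Some coordinate direction is transversal there. Take a small circle around the point in that direction. The winding number is the difference of the two orders.
\end{proof}

\subsection*{Hermite expansions}

Let $\|\cdot\|_v$ be the norm of $L^2(\gamma_v)$, and let $e^v_\alpha$, $\alpha\in\mathbb N^d$, be its orthonormal Hermite polynomials. Let $\Pi_k$ be the projection onto the span of those with $|\alpha|=k$. We use three standard facts (see \cite{Thangavelu}). First, the recurrence relations give, for a polynomial $P$ of degree at most $n$ and $\xi\in\R^d$,
\begin{equation}\label{eq:ladder}
\|\partial_jP\|_v\le\sqrt{n/v}\,\|P\|_v,\qquad \|(\xi\cdot u)P\|_v\le2|\xi|\sqrt{v(n+1)}\,\|P\|_v.
\end{equation}
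Second, Mehler's formula gives, for $0<\omega<1$,
\begin{equation}\label{eq:mehler}
\sum_\alpha\omega^{|\alpha|}|e^v_\alpha(u+iy)|^2=(1-\omega^2)^{-d/2}\exp\left[\frac{\omega|u|^2}{v(1+\omega)}+\frac{\omega|y|^2}{v(1-\omega)}\right].
\end{equation}
Third, put $w=v+\sigma^2$ and $\lambda=w/v$. The generating function and Rodrigues' formula give
\begin{equation}\label{eq:conv}
e^w_\alpha*\gamma_{\sigma^2}=\lambda^{-|\alpha|/2}e^v_\alpha,\qquad
(e^v_\alpha\gamma_v)*\gamma_{\sigma^2}=\lambda^{-|\alpha|/2}e^w_\alpha\gamma_w .
\end{equation}
The symbols $w$ and $\lambda$ keep this meaning below.

Let $\mathcal G$ be the class of functions $a(u)=\int e^{i\xi\cdot u}\hat a(\xi)\rd\xi$ with $|\hat a(\xi)|\le Ce^{-c|\xi|^2}$. Its members are entire and bounded on $\R^d$. It contains $p_0,p_1,\pb$ and is closed under linear combinations, products and derivatives.

\begin{lemma}\label{lem:hermite}
Fix $v>0$.
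\begin{enumerate}
\item[(i)] Fix $Y\ge0$. If $n\ge1$, $\deg P\le n$ and $|y|\le Y$, then
\[
|P(u+iy)|\le Cn^d\exp\big(|u|^2/4v+Y\sqrt{n/v}\big)\,\|P\|_v .
\]
\item[(ii)] Fix $a\in\mathcal G$ and $0<\delta<1$. If $\deg P\le(1-\delta)N$, then $\|\Pi_N(aP)\|_v\le Ce^{-cN}\|P\|_v$.
\item[(iii)] Fix $1<\mu<\lambda$. If $M=\Eb[\phi^2\gamma_w(G)]$ is finite, then the function $F$ in (\ref{eq:F}) lies in $L^2(\gamma_v)$, and $\|\Pi_kF\|_v^2\le CM\mu^{-k}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Cauchy--Schwarz, $|P|^2\le\omega^{-n}\|P\|_v^2\sum_\alpha\omega^{|\alpha|}|e^v_\alpha|^2$. Put $\omega=e^{-\beta}$ in (\ref{eq:mehler}), so that $\omega/(1+\omega)\le1/2$ and $\omega/(1-\omega)\le1/\beta$. Take $\beta=Y/\sqrt{vn}$ if $Y>0$, and $\beta=1/n$ if $Y=0$.

(ii) Expand $e^{i\xi\cdot u}P=\sum_j(i\xi\cdot u)^jP/j!$. The projection $\Pi_N$ removes the terms with $j<\delta N$. Each other term has degree at most $2j/\delta$. Suppose $|\xi|\le b\sqrt N$. By (\ref{eq:ladder}) and $j!\ge(j/e)^j$, that term has norm at most $(2eb\sqrt{2v}/\delta)^j\|P\|_v$. For a small fixed $b$ this is at most $2^{-j}\|P\|_v$, so these frequencies contribute at most $C2^{-\delta N}\|P\|_v$. The remaining frequencies contribute at most $\|P\|_v\int_{|\xi|>b\sqrt N}|\hat a|\le Ce^{-cN}\|P\|_v$.

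(iii) Cauchy--Schwarz gives $F^2\le\pb\,\Eb[\phi^2\gamma_{\sigma^2}(\cdot-G)]$, so $\|F\|_v^2\le CM$. The same bound for $|\phi|$ justifies Fubini's theorem. By (\ref{eq:conv}),
\[
\langle F,e^v_\alpha\rangle_v=\lambda^{-|\alpha|/2}\,\Eb[\phi\,e^w_\alpha(G)\gamma_w(G)].
\]
Cauchy--Schwarz and (\ref{eq:mehler}) now give
\[
\|\Pi_kF\|_v^2\le\lambda^{-k}M\sup_{u\in\R^d}\gamma_w(u)\sum_{|\alpha|=k}e^w_\alpha(u)^2\le CM(\omega\lambda)^{-k}.
\]
Take $\omega=\mu/\lambda$.
\end{proof}

By part (i), a Hermite series whose terms decay geometrically in norm converges locally uniformly on $\C^d$. We identify such a series with its entire sum.

\subsection*{One zero obstructs every readout}

The mean readout $F/\pb$ is meromorphic, so it returns to its initial value along the circle $\Gamma$. The log odds instead change by a nonzero multiple of $2\pi i$. No choice of prior removes this mismatch. The next lemma turns it into an error at real images.

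\begin{lemma}\label{lem:key}
Fix $\tau<Y<\infty$, $v>0$ and $0<\theta<1$. For all sufficiently large $n$, every $F\in L^2(\gamma_v)$ with $\|\Pi_kF\|_v\le\theta^k$ for all $k>n$ satisfies
\[
\varepsilon:=\int|F-f\pb|\,e^{-|u|^2/4v}\rd u\;\ge\;\exp\big(-Y\sqrt{n/v}\big).
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1$. No constant below depends on $F$ or $n$. Choose $Y_1\in(\tau,Y)$, and choose $\delta\in(0,1)$ with $Y_1/\sqrt{1-\delta}<Y$. Take $\Gamma\subset\{|y|<Y_1\}$ from Lemma \ref{lem:f}(iii). Let $z_j$ be the coordinate along its line, and write $\partial=\partial_j$. Define three members of $\mathcal G$,
\[
a_1=p_0p_1\pb,\qquad a_2=p_0p_1\,\partial\pb,\qquad a_3=\pb^2\,(p_0\,\partial p_1-p_1\,\partial p_0),
\]
and the entire function
\[
R=a_1\,\partial F-a_2F-a_3=p_0p_1\pb^2\left[\partial\Big(\frac F{\pb}\Big)-\frac{\partial p_1}{p_1}+\frac{\partial p_0}{p_0}\right].
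\]

\emph{$R$ is not small on $\Gamma$.} The integral of $\partial(F/\pb)\rd z_j$ around $\Gamma$ is zero. The integral of the bracket is therefore a nonzero integer multiple of $2\pi i$. Since $p_0p_1\pb^2$ has no zero on $\Gamma$,
\begin{equation}\label{eq:big}
\max_\Gamma|R|\ge c.
\end{equation}

\emph{Low degrees.} On $\R^d$ put $D=F-f\pb$. Then $R=\partial(a_1D)-(a_2+\partial a_1)D$. Both $D$ and $R$ lie in $L^2(\gamma_v)$, by (\ref{eq:floor}), (\ref{eq:ladder}) and the hypothesis on $F$. For a polynomial $P$ of degree at most $N$, Gaussian integration by parts gives
\[
\langle R,P\rangle_v=\int D\,\big[a_1(u_jP/v-\partial P)-(a_2+\partial a_1)P\big]\gamma_v\rd u .
\]
By (\ref{eq:ladder}) and Lemma \ref{lem:hermite}(i) with $Y=0$, the factor multiplying $D$ is at most $CN^{d+1}e^{-|u|^2/4v}\|P\|_v$ in absolute value. Hence
\begin{equation}\label{eq:low}
\|\Pi_{\le N}R\|_v\le CN^{d+1}\varepsilon\qquad(N\ge1).
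\end{equation}
Testing $D$ itself against polynomials gives $\|\Pi_{\le n}D\|_v\le Cn^d\varepsilon$. Together with the hypothesis on $F$, this gives $\|F\|_v\le Cn^d$.

\emph{High degrees.} Let $N>N_0=\lceil n/(1-\delta)\rceil$. Write $F=F_1+F_2$, where $F_1$ contains the Hermite terms of degree at most $\lfloor(1-\delta)N\rfloor$. This cutoff is at least $n$. Therefore
\[
\|F_2\|_v+\|\partial F_2\|_v\le Ce^{-cN},\qquad \|F_1\|_v+\|\partial F_1\|_v\le CN^{d+1}.
\]
Apply Lemma \ref{lem:hermite}(ii) to $a_1\partial F_1$, $a_2F_1$ and $a_3\cdot1$. For the terms containing $F_2$, use that $a_1$ and $a_2$ are bounded. We obtain
\begin{equation}\label{eq:high}
\|\Pi_NR\|_v\le Ce^{-cN}\qquad(N>N_0).
\end{equation}

By (\ref{eq:high}), the Hermite series of $R$ converges to $R$ on all of $\C^d$. We evaluate it on the compact set $\Gamma$, using Lemma \ref{lem:hermite}(i) and (\ref{eq:big})--(\ref{eq:high}):
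\[
c\le CN_0^{2d+1}e^{Y_1\sqrt{N_0/v}}\,\varepsilon+C\sum_{N>N_0}N^de^{Y_1\sqrt{N/v}-cN}.
\]
The sum tends to zero as $n\to\infty$. The choice of $\delta$ gives the claim.
\end{proof}

\subsection*{Lower bounds for a finite number of samples}

Assume $\tau<\infty$ and fix $Y>\tau$. We show that sampling noise forces the hypothesis of Lemma \ref{lem:key} with $n$ of order $\log t$.

\paragraph{Squared error.} Let $\phi$ have error $\Err\le1$. Then $\phi$ has finite posterior variance for almost every image, and
\begin{equation}\label{eq:bv}
\Err=\int\pe\Big[(m-f)^2+\frac1t\Var(\phi|u)\Big]\rd u .
\end{equation}
Fix $v<v_1<1$. By (\ref{eq:floor}), (\ref{eq:bv}) and the boundedness of $\pb$,
\[
\Eb[\phi^2\gamma_w(G)]=\int\gamma_v\,\pb\,\big[m^2+\Var(\phi|u)\big]\rd u\le Ct .
\]
Since $v<1$, we can choose $\mu$ with $1+\sigma^2<\mu<\lambda$. Lemma \ref{lem:hermite}(iii) gives $\|\Pi_kF\|_v^2\le Ct\mu^{-k}$. The hypothesis of Lemma \ref{lem:key} thus holds with
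\[
\theta^2=\frac{1+\sigma^2}{\mu},\qquad n=\left\lceil\frac{\log(Ct)}{\log(1+\sigma^2)}\right\rceil .
\]
By Cauchy--Schwarz, $\varepsilon\le C\|m-f\|_{v_1}\le C\sqrt\Err$. Therefore $\Err\ge c\exp(-2Y\sqrt{n/v})$ for all large $t$, uniformly in $\phi$. Letting $Y\downarrow\tau$ and $v\uparrow1$ proves (\ref{eq:law}).

\paragraph{Information loss.} Let $\psi(a)=\log(1+e^a)$. The divergence between binary distributions with log odds $a$ and $a+b$ is $\psi(a+b)-\psi(a)-\psi'(a)b$. Since $e^{-|a|}/4\le\psi''(a)\le1/4$,
\begin{equation}\label{eq:kl}
c\,e^{-|a|}\min(b^2,|b|)\le\KL\le b^2/8 .
\end{equation}
Also $\pe e^{-|f|}\ge\frac12\min(p_0,p_1)\ge c\gamma_{1/2}$. Let $\phi$ have loss $\Delta\le1$. Splitting according to whether $|\bar\phi-f|\le1$ and applying Cauchy--Schwarz gives the second inequality in
\begin{equation}\label{eq:L1}
\int\gamma_{1/2}\,|m-f|\rd u\le\int\gamma_{1/2}\,\E\big[\,|\bar\phi-f|\ \big|\,u\big]\rd u\le C\sqrt\Delta .
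\end{equation}
A sum of independent variables is integrable only if each summand is. So $m$ exists almost everywhere, and the first inequality is Jensen's. Conditioning on the first sample gives, for each such image,
\[
\E|\phi-m|\le t\,\E|\bar\phi-m|\le2t\,\E|\bar\phi-f| .
\]
Integrating against $\gamma_{1/2}\,\pb$ and using (\ref{eq:L1}) yields $\Eb[\,|\phi|\,\gamma_{1/2+\sigma^2}(G)]\le Ct$.

For a constant $C_1$, all $z\in\C^d$ and all $T\in\R^d$, we have $|\gamma_{\sigma^2}(z-T)|\le Ce^{C_1|z|^2}\gamma_{1/2+\sigma^2}(T)$. Thus $F$ is entire and $|F(z)|\le Ct\,e^{C_1|z|^2}$. Cauchy's estimate on a polydisc with radii $\sqrt{\alpha_j}$ gives
\[
|\partial^\alpha F(u)|\le Ct\sqrt{\alpha!}\,\exp\big(2C_1|u|^2+2C_1|\alpha|\big).
\]
By Rodrigues' formula, $\langle F,e_\alpha^v\rangle_v=v^{|\alpha|/2}(\alpha!)^{-1/2}\int\gamma_v\,\partial^\alpha F\rd u$ for small $v$. For a sufficiently small fixed $v\le1/4$, it follows that $F\in L^2(\gamma_v)$ and $\|\Pi_kF\|_v\le Ct\,4^{-k}$. Lemma \ref{lem:key} applies with $\theta=1/2$ and $n=\lceil\log_2(Ct)\rceil$. By (\ref{eq:L1}), $\varepsilon\le C\sqrt\Delta$. Hence, for large $t$,
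\begin{equation}\label{eq:KLlow}
\Delta_t\ge\exp\big(-C\sqrt{\log t}\big).
\end{equation}

\subsection*{Neurons that attain the bound}

Now let the model be heavy-tailed, and suppose $\pe\le C\gamma_{v_0}$. Let $\rho$ be the density of the absolutely continuous part of the law of $G(x)$. For every $\delta>0$, both $1/\rho$ and $1/\pb$ are at most $Ce^{\delta|u|^2}$ almost everywhere.

Given a polynomial $Q$, let $P$ be the polynomial with $P*\gamma_{\sigma^2}=Q$, and take
\[
\phi(x)=P(G(x))/\rho(G(x)).
\]
We set $\phi=0$ when $G(x)$ lies in a Lebesgue null set that carries the singular part of its law. Then $m=Q/\pb$ and $\E[\phi^2|u]=((P^2/\rho)*\gamma_{\sigma^2})(u)/\pb(u)$. For $v_0<v_1<v$ we have
\[
\pe/\pb^2\le C\gamma_v,\qquad \pe/\pb\le C\gamma_{v_1},\qquad \gamma_{v_1+\sigma^2}/\rho\le C\gamma_w .
\]
The first inequality bounds the bias. The other two give $\E\phi^2\le C\|P\|_w^2$, and (\ref{eq:conv}) evaluates this norm. So for any target function $\chi$,
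\begin{equation}\label{eq:upper}
\E(\bar\phi-\chi(I))^2\le C\|Q-\chi\pb\|_v^2+\frac Ct\sum_k\lambda^k\|\Pi_kQ\|_v^2 .
\end{equation}

\paragraph{Polynomial targets.} Let $\chi$ be a polynomial. Lemma \ref{lem:hermite}(iii) with $\phi=1$ bounds the Hermite terms of $\pb$. Multiplication by a coordinate changes the Hermite degree by one and the norm by a factor $O(\sqrt{k+1})$. Hence $\|\Pi_k(\chi\pb)\|_v^2\le C\mu^{-k}$ for every $1<\mu<\lambda$. Take $Q=\Pi_{\le n}(\chi\pb)$ with $n=\lfloor\log t/\log\lambda\rfloor$. Both terms of (\ref{eq:upper}) are then $O(\mu^{-n})$. Letting $\mu\uparrow\lambda$ gives
\begin{equation}\label{eq:fast}
\inf_\phi\E(\bar\phi-\chi(I))^2\le t^{-1+o(1)} .
\end{equation}
Applying this to the $d$ coordinates gives rates with $\E|\vr-I|^2\le t^{-1+o(1)}$. In a bounded experiment $f$ is Lipschitz, so by (\ref{eq:kl})
\begin{equation}\label{eq:nonlin}
8J_t\le\E(f(\vr)-f(I))^2\le t^{-1+o(1)} .
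\end{equation}

\paragraph{The log odds.} Let the experiment be bounded, with $\tau<\infty$. Then (\ref{eq:upper}) holds for every $v>1$. Fix $1<v<v_2$ and $0<Y<\tau$, and put
\[
B(z)=\Big(1+Y^2+\sum_jz_j^2\Big)^{d+1},\qquad W=f\pb/B .
\]
On $\{|y|\le Y\}$ we have $|B|\ge(1+|u|^2)^{d+1}$. By Lemma \ref{lem:f}(ii), $W$ is holomorphic near this tube and is $O((1+|u|)^{-2d-1})$ on it. Shifting the contour of its Fourier integral gives $|\hat W(\xi)|\le Ce^{-Y|\xi|}$.

The generating function of the Hermite polynomials shows that $\|\Pi_ke^{i\xi\cdot u}\|_{v_2}^2$ is the Poisson probability of $k$ with mean $v_2|\xi|^2$. If $v_2|\xi|^2\le(1-\delta)n$ for a fixed $\delta>0$, the Poisson tail beyond $n$ is at most $e^{-cn}$. At the other frequencies we bound it by one. Integrating against $|\hat W|$ gives
\[
\|W-\Pi_{\le n}W\|_{v_2}\le Cn^d\exp\big(-Y\sqrt{(1-\delta)n/v_2}\big),
\]
where the projection is taken in $L^2(\gamma_{v_2})$.

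Take $Q=B\,\Pi_{\le n}W$ with $n=\lfloor\log t/\log(1+\sigma^2)\rfloor$. Since $B^2\gamma_v\le C\gamma_{v_2}$, the same bound holds for $\|Q-f\pb\|_v$. The polynomial $Q$ has bounded norm and degree at most $n+2d+2$. The second term of (\ref{eq:upper}) is therefore at most $C\lambda^n/t$. This is $O(t^{-c})$, because $\lambda<1+\sigma^2$. Letting $\delta\downarrow0$, $v_2\downarrow1$ and $Y\uparrow\tau$ gives the reverse of (\ref{eq:law}).

By (\ref{eq:kl}), $\Delta_t\le\Err_t/8$. By (\ref{eq:chain}) and (\ref{eq:nonlin}), $\Delta_t^*$ differs from $\Delta_t$ by at most $t^{-1+o(1)}$. Together with Lemma \ref{lem:f}, (\ref{eq:KLlow}) and (\ref{eq:fast}), this proves our main result.

\begin{theorem}\label{thm:main}
Fix a generative model (\ref{eq:model}) and an experiment (\ref{eq:exp}), and let $t\to\infty$.
\begin{enumerate}
\item[(a)] Suppose $f$ is not a polynomial of degree at most two. Then $\tau<\infty$ and
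\[
\Err_t\ge\exp\left[-(2\tau+o(1))\sqrt{\frac{\log t}{\log(1+\sigma^2)}}\,\right],\qquad
\Delta_t\ge\exp\big(-C\sqrt{\log t}\big).
\]
\item[(b)] Suppose in addition that the model is heavy-tailed and the experiment is bounded. Then $\tau>0$ and
\[
\lim_{t\to\infty}\frac{-\log\Err_t}{\sqrt{\log t}}=\frac{2\tau}{\sqrt{\log(1+\sigma^2)}} .
\]
Both $\Delta_t$ and $\Delta_t^*$ equal $\exp[-\Theta(\sqrt{\log t})]$. A nonlinear function of $d$ suitable firing rates estimates $f(I)$ with mean squared error at most $t^{-1+o(1)}$.
\item[(c)] Suppose $f$ is a polynomial of degree at most two, the model is heavy-tailed, and $\pe\le C\gamma_{v}$ for some $v$. Then $\Err_t\le t^{-1+o(1)}$.
\end{enumerate}
\end{theorem}

\subsection*{Contrast, phase and luminance}

The number $\tau$ depends only on the experiment, and it can be computed for the usual nuisance variables.

\begin{corollary}\label{cor:contrast}
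Let $T(s,\eta)=\eta T_s$, where $T_0$ and $T_1$ are linearly independent and the contrast $\eta\ge0$ is not almost surely constant. Then Theorem \ref{thm:main}(a) applies to every model (\ref{eq:model}).

If $|T_0|=|T_1|$ and $\eta$ takes two values $\eta_1<\eta_2$, then $\tau=\pi/d'$, where $d'=(\eta_2-\eta_1)|T_0|$ is the discriminability of the two contrasts. For every heavy-tailed model with $\sigma=1$, and in particular for the GSM of Section \ref{sec:model},
\[
\Err_t=\exp\Big[-\Big(\frac{2\pi}{d'}+o(1)\Big)\sqrt{\log_2t}\,\Big].
\]
\end{corollary}

\begin{proof}
Here $L_s(z)=\ell_s(z\cdot T_s)$ for functions $\ell_s$ of one variable. Suppose $f$ has degree at most two. Restricting to images orthogonal to $T_0$ shows that $\log\ell_1$ does too. Given $s=1$, the component of $I$ along $T_1$ is then Gaussian. This component is $\eta|T_1|$ plus independent standard normal noise. Dividing characteristic functions shows that $\eta$ is Gaussian or constant, contrary to assumption.

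With two contrasts, $\ell_s(a)=b_1e^{\eta_1a}+b_2e^{\eta_2a}$ with $b_1,b_2>0$. The imaginary parts of its zeros are the odd multiples of $\pi/(\eta_2-\eta_1)$. The zero sets of $L_0$ and $L_1$ consist of hyperplanes with different normals, so they do not cancel. Their distance from $\R^d$ is $\pi/d'$.
\end{proof}

For phase, let $T=a(U_s\cos\eta+V_s\sin\eta)$ with $\eta$ uniform and $a>0$ fixed. Suppose the orthonormal pairs $(U_0,V_0)$ and $(U_1,V_1)$ span different planes. Then $L_s$ is a multiple of the modified Bessel function $I_0\big(a\sqrt{(z\cdot U_s)^2+(z\cdot V_s)^2}\big)$. It vanishes on the quadrics $(z\cdot U_s)^2+(z\cdot V_s)^2=-j_k^2/a^2$, where the $j_k$ are the positive zeros of the Bessel function of order zero. These quadrics are irreducible and distinct, so none cancel, and $\tau=j_1/a\approx2.405/a$.

If the amplitude $a$ instead has an independent Rayleigh distribution, then $T$ is Gaussian given $s$, and $f$ is quadratic. It is a difference of the energies used in the classical model of complex cells \cite{Adelson}. In a heavy-tailed model, part (c) gives the fast rate. Adding a second nuisance variable can therefore make a task easier for a PPC.

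For luminance, let $T=T_s+\eta\mathbf 1$ with $T_s$ orthogonal to the uniform image $\mathbf 1$. The factor that involves $\eta$ cancels from $p_1/p_0$, so $f$ is affine and $\tau=\infty$. This agrees with the luminance invariance noted in \cite{Shivkumar}.

\subsection*{Other stimuli, samplers and decoders}

The lower bound on the squared error extends in three directions.

First, $s$ may take more than two values, or be continuous. The proof used $\pe$ only through the inequality $\pe\ge c\gamma_v$ for $v<1$, which holds for any ensemble of templates. So (\ref{eq:law}) applies to the log odds of any two stimulus values for which $\tau<\infty$.

Second, the samples may be correlated. The proof used only that $\bar\phi$ has conditional mean $m$ and conditional variance at least $\Var(\phi|u)/t$. For square-integrable $\phi$, this holds for any stationary sampler whose autocorrelations are nonnegative. An example is a reversible continuous-time sampler observed at regular times.

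Third, synchrony and polynomial decoders of a fixed order $k$ do not restore a power law. Consider a readout that is a symmetric sum of square-integrable functions of at most $k$ samples each. It is a U-statistic with a symmetric kernel $\phi$ of order $k$, and its conditional variance is at least $\Var(\phi|u)/\binom tk$ \cite{Hoeffding}. A $k$-tuple of posterior samples is a single posterior sample of another model of the form (\ref{eq:model}). That model has generator $\bar G=k^{-1}\sum_iG(x^{(i)})$ and noise variance $\sigma^2/k$. Its prior is the product prior reweighted by $\exp(-\sum_i|G(x^{(i)})-\bar G|^2/2\sigma^2)$. If $\tau<\infty$, then (\ref{eq:bv}) and Theorem \ref{thm:main}(a) for this model, with $\binom tk$ samples, bound the error below by $\exp(-C\sqrt{\log t})$.

\section{Binary samples represent probabilities but not log probabilities}

The firing rate of a binary latent estimates its posterior probability with mean squared error at most $1/4t$. In \cite{Shivkumar}, the same rates are claimed to become linear in the log probability of $s$. This fails even without nuisance variables, and even if neurons may respond to arbitrary conjunctions of the latents.

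\begin{corollary}\label{cor:binary}
Suppose that $G(x)$ takes finitely many values, each with positive prior probability, and that $p_0\ne p_1$. Then $\inf_t\Delta_t>0$, and hence $\inf_t\Err_t>0$. If the values of $G$ affinely span $\R^d$, then also $\liminf_{t\to\infty}\Delta_t^*>0$.
\end{corollary}

\begin{proof}
Every mean readout $m$ lies in the span of the posterior probabilities of the values of $G$. This space is finite-dimensional, so it is closed in $L^1(\gamma_{1/2})$. Inequality (\ref{eq:L1}) holds for all $t$ and did not use $\tau<\infty$. If $\inf_t\Delta_t=0$, it shows that $f$ lies in this space. Then $f$ is bounded, and $f\pb=F$ for a bounded $\phi$. By Lemma \ref{lem:hermite}(iii), this $F$ satisfies the decay hypothesis of Lemma \ref{lem:key} for all large $n$, with $\varepsilon=0$. This forces $\tau=\infty$. By Lemma \ref{lem:f}(i), $f$ is a bounded polynomial and hence constant, which gives $p_0=p_1$.

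Infinitely many samples determine the posterior probabilities of the values of $G$. Their ratios determine $I\cdot(T-T')$ for any two values $T$ and $T'$. Under the spanning assumption they therefore determine $I$. By martingale convergence, the conditional entropy of $s$ given $X$ tends to its conditional entropy given $I$. Thus $J_t\to0$, and (\ref{eq:chain}) completes the proof.
\end{proof}

The discrepancy with \cite{Shivkumar} comes from one step. There, the integral of $\pb(I)^{-t}$ against a Gaussian of variance $O(1/t)$ is replaced by the value of $\pb^{-t}$ at the Gaussian's mean. Both factors are exponential in $t$, so the first one shifts the point at which the integral concentrates. Indeed, differentiating (\ref{eq:model}) shows that the reconstruction $A\bar x$ converges to $I+\sigma^2\nabla\log\pb(I)$. The kernel of \cite{Shivkumar} is the approximation that neglects the second term.

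For smooth priors their conclusion can be repaired. Suppose $G(x)$ has a smooth positive density $\rho$ with $|\nabla\log\rho(u)|\le C(1+|u|)$. Integration by parts, as in Stein's identity \cite{Stein}, gives
\[
\E\big[G-\sigma^2\nabla\log\rho(G)\,\big|\,I\big]=I .
\]
Neurons with this nonlinearity have rates that converge to the image. Without nuisance variables $f$ is affine, so these rates do form a linear PPC in the limit.

\section{Discussion}

We have determined how fast neural samples can become a linear PPC under Gaussian image noise. Shivkumar et al.\ asked which structure in the generative model produces invariance. For heavy-tailed models and bounded stimuli, the best attainable rate does not depend on that structure at leading order. An explicit contrast variable gives the GSM no advantage over sparse coding in Theorem \ref{thm:main}, and no other model with the same $\sigma$ improves the constant. The experiment decides between the fast and the slow case, through the zeros and poles of its likelihood ratio.

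The result also gives the distinction between the two codes an operational meaning. Under the assumptions of Theorem \ref{thm:main}(b), the samples come arbitrarily close to a linear PPC, so the reconciliation proposed in \cite{Shivkumar} survives in the limit. At large finite $t$, however, the best linear PPC loses information $\exp[-\Theta(\sqrt{\log t})]$, whereas the samples themselves lose at most $t^{-1+o(1)}$. The ratio of the two losses is at least $t^{1-o(1)}$.

The analysis has limits. It is asymptotic, with the model and the dimension held fixed, and it gives the exact constant only for the squared error. That constant is large when $\sigma$ or $d'$ is small, so the theorem is compatible with the approximate invariance seen in simulations \cite{Orban}. The optimal nonlinearities depend on the task and on $t$, and we do not claim that cortex uses them. We also assumed that neurons depend on the image only through the samples.

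Finally, the additive Gaussian noise matters. With independent Poisson receptors whose total rate does not depend on $s$, a common gain cancels from the likelihood ratio \cite{Ma}, and it creates no zeros or poles. Shivkumar et al.\ suggested two routes to contrast invariance: a richer image prior, and more realistic sensor noise. Corollary \ref{cor:contrast} limits the first route for every prior, and leaves the second open.

\begin{thebibliography}{99}\small
\bibitem{Adelson} E.~H. Adelson and J.~R. Bergen. Spatiotemporal energy models for the perception of motion. \emph{J. Opt. Soc. Am. A}, 2:284--299, 1985.
\bibitem{Beck} J.~M. Beck, P.~E. Latham, and A.~Pouget. Marginalization in neural circuits with divisive normalization. \emph{J. Neurosci.}, 31:15310--15319, 2011.
\bibitem{Butucea} C.~Butucea and A.~B. Tsybakov. Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471, 2004.
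\bibitem{Doss} H.~Doss and J.~Sethuraman. The price of bias reduction when there is no unbiased estimate. \emph{Ann. Statist.}, 17:440--442, 1989.
\bibitem{Fiser} J.~Fiser, P.~Berkes, G.~Orb\'an, and M.~Lengyel. Statistically optimal perception and learning: from behavior to neural representations. \emph{Trends Cogn. Sci.}, 14:119--130, 2010.
\bibitem{Gaspar} M.~E. G\'asp\'ar, P.-O. Polack, P.~Golshani, M.~Lengyel, and G.~Orb\'an. Representational untangling by the firing rate nonlinearity in V1 simple cells. \emph{eLife}, 8:e43625, 2019.
\bibitem{Haefner} R.~M. Haefner, J.~Beck, C.~Savin, M.~Salmasi, and X.~Pitkow. How does the brain compute with probabilities? arXiv:2409.02709, 2024.
\bibitem{Hille} E.~Hille. Contributions to the theory of Hermitian series II. The representation problem. \emph{Trans. Amer. Math. Soc.}, 47:80--94, 1940.
\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.
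\bibitem{Hoyer} P.~O. Hoyer and A.~Hyv\"arinen. Interpreting neural response variability as Monte Carlo sampling of the posterior. \emph{Advances in Neural Information Processing Systems} 15, 2003.
\bibitem{Lange} R.~D. Lange, S.~Shivkumar, A.~Chattoraj, and R.~M. Haefner. Bayesian encoding and decoding as distinct perspectives on neural coding. \emph{Nat. Neurosci.}, 26:2063--2072, 2023.
\bibitem{Ma} W.~J. Ma, J.~M. Beck, P.~E. Latham, and A.~Pouget. Bayesian inference with probabilistic population codes. \emph{Nat. Neurosci.}, 9:1432--1438, 2006.
\bibitem{Olshausen} B.~A. Olshausen and D.~J. Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. \emph{Nature}, 381:607--609, 1996.
\bibitem{Orban} G.~Orb\'an, P.~Berkes, J.~Fiser, and M.~Lengyel. Neural variability and sampling-based probabilistic representations in the visual cortex. \emph{Neuron}, 92:530--543, 2016.
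\bibitem{Pouget} A.~Pouget, J.~M. Beck, W.~J. Ma, and P.~E. Latham. Probabilistic brains: knowns and unknowns. \emph{Nat. Neurosci.}, 16:1170--1178, 2013.
\bibitem{Schwartz} O.~Schwartz and E.~P. Simoncelli. Natural signal statistics and sensory gain control. \emph{Nat. Neurosci.}, 4:819--825, 2001.
\bibitem{Shivkumar} S.~Shivkumar, R.~D. Lange, A.~Chattoraj, and R.~M. Haefner. A probabilistic population code based on neural samples. \emph{Advances in Neural Information Processing Systems} 31, 2018. arXiv:1811.09739.
\bibitem{Stefanski} L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.
\bibitem{Stein} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.
\bibitem{Thangavelu} S.~Thangavelu. \emph{Lectures on Hermite and Laguerre Expansions}. Princeton University Press, 1993.
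\bibitem{YangLee} C.~N. Yang and T.~D. Lee. Statistical theory of equations of state and phase transitions. I. Theory of condensation. \emph{Phys. Rev.}, 87:404--409, 1952.
\end{thebibliography}

\end{document}
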